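\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\uhr}{\widehat{\theta}^{\,uhr}_{N}}

\title{\textbf{An Elementary Proof of Asymptotic Normality\\ for Online Updating Huber Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online updating Huber regression fits each batch of a data stream separately and averages the fits with their Gram matrices as weights. The main theorem of Tao and Wang states that this estimator is asymptotically normal, and as efficient as the full-data estimator, when $N$ observations arrive in $o(\sqrt N)$ batches. Their argument starts from an unproved Bahadur expansion. This paper gives a short and complete proof from Chebyshev's inequality, the Cauchy--Schwarz inequality and the central limit theorem. Only errors near the two corners of the Huber score contribute to its nonlinearity, and their contribution is bounded by deleting one term from a sum. The proof covers the whole range of batch numbers, heterogeneous batches and errors without moments. It makes explicit one condition missing from the original statement, which holds whenever the error density is bounded near the corners. An example shows that the statement is false if this condition is omitted.
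\end{abstract}

\noindent\textbf{Keywords:} Online Updating; Huber Regression; Bahadur Representation; Leave-one-out

\section{Introduction}

\subsection{Background}

A data stream that cannot be stored has to be summarized as it arrives. For regression with heavy-tailed errors, \citet{TW} proposed to keep the Gram matrix and the Huber estimator \citep{Huber} of each batch, and to combine them into the Online Updating Huber Regression (UHR) estimator. Their theorem says that nothing is lost to first order if the number $b$ of batches is small compared with the batch size $n$. The difficulty is that averaging need not reduce the linearization errors of the local estimators. These errors must be shown to have order $1/n$, in a sense strong enough to add $b$ of them, although the Huber loss is not twice differentiable.

\subsection{Related Works}

Earlier work falls into two groups, on aggregation and on linearization. In the first group, matrix-weighted averages of local estimators were studied by \citet{LX} and \citet{Schifano}, and the UHR estimator is modeled on the quantile estimator of \citet{WWL}. \citet{ZDW} analyzed averaging through moment bounds on an event of high probability, for losses with a Lipschitz Hessian. \citet[Theorem 1]{ZLW} gave the closest limit theorem, with the same range $b=o(n)$, for losses with three derivatives. Both smoothness assumptions exclude the Huber loss. \citet[Theorem 1]{RN} cover that loss with $b$ fixed. Other distributed or streaming Huber methods use a different estimator, based on repeated communication \citep{LSZ} or on a smoothed score \citep{JLY}.

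In the second group, \citet{HS} established Bahadur representations for general M-estimators. \citet{ZBFL} and \citet{SZF} obtained finite-sample versions for Huber regression with sub-Gaussian covariates and a diverging threshold. Such proofs control the score uniformly over a neighborhood of the true parameter by empirical process methods.

\subsection{Motivations}

The argument of \citet{TW} takes a Bahadur expansion with remainder $O_p(1/n)$ as given (their Eq.~(12)) and adds the remainders over the batches. The first step contains the difficulty. The second needs more than an $O_p$ bound: a variable equal to $1$ with probability $n^{-1/4}$ and to $0$ otherwise is $O_p(1/n)$, but an average of $\sqrt n$ independent copies has order $n^{-1/4}$.

This paper has two contributions. The first is a proof that replaces both steps by one first-moment calculation. The nonlinear part of the score has an upper bound that depends on the estimation error only through its length and increases with it. In the $i$-th term we may therefore replace this length by a larger one that does not involve the $i$-th error, and then integrate that error out. No covering argument, exponential inequality, smoothing or prior consistency result is used. The second contribution is to repair the hypotheses. Read literally, the original statement is false, and we give counterexamples.

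Several ingredients are borrowed. Obtaining curvature from the observations well inside the quadratic zone is standard for the Huber loss \citep{SZF,CZ,DNS}. Taking moments on a good event follows \citet{ZDW}. Replacing a remainder by a version independent of one observation is a familiar device in normal approximation \citep{CS,SZ} and in robust regression \citep{EK}. Here it is applied only to a sum of independent vectors, so no estimator has to be refitted.

Section 2 defines the estimators. Section 3 states and proves the theorem. Section 4, on which the proof does not depend, examines the conditions, and Section 5 concludes.

\section{Methodology}

\subsection{Notation and Oracle Estimator}

There are $N=n_1+\dots+n_b$ independent observations in $b$ batches, with
\[
y_{ti}=x_{ti}^T\theta_0+\epsilon_{ti},\qquad x_{ti}\in\mathbb R^p,\quad t=1,\dots,b,\quad i=1,\dots,n_t .
\]
The errors have a common density $f$ and are independent of the covariates, as the covariance formula of \citet{TW} presupposes. Heteroscedastic errors are treated in Section 4.1. The dimension $p$ and the threshold $k>0$ are fixed. The Huber loss $\rho$ satisfies $\rho(0)=0$ and has derivative $\psi(u)=\max\{-k,\min(u,k)\}$. Put
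\[
\psi'(u)=I(|u|\le k),\qquad a=E\psi'(\epsilon_{ti}),\qquad \sigma^2=E\psi^2(\epsilon_{ti})\in(0,k^2].
\]
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

The Oracle estimator $\widehat\theta_N$ minimizes $\sum_{t,i}\rho(y_{ti}-x_{ti}^T\theta)$. With the numbering of \citet{TW}, the first two conditions are:

\smallskip
(N1) $E\{x_{ti}\psi(\epsilon_{ti})\}=0$.

(N2) $a>0$.
\smallskip

\noindent
Their conditions (N3), on the largest covariate, and (N4), on convergence of the pooled Gram matrix, will not be needed.\footnote{(N3) is printed as $\max_{t,i}\|x_{ti}\|/\sqrt N\to\infty$, which contradicts (N4). We read the limit as $0$.}

\subsection{Online Updating Estimator}

Let $X_t$ be the design matrix of batch $t$, and let $\widehat\theta_t$ be any measurable minimizer of $\sum_i\rho(y_{ti}-x_{ti}^T\theta)$. The UHR estimator is
\begin{equation}\label{uhr}
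\uhr=\Big(\sum_{t=1}^bX_t^TX_t\Big)^{-1}\sum_{t=1}^bX_t^TX_t\widehat\theta_t .
\end{equation}
The proof below shows that the inverse exists with probability tending to one.

\section{Properties of the Online Updating Estimator}

\subsection{Asymptotic Normality}

Three further conditions are used.

\smallskip
(N5) With $n=N/b$, we have $n/\sqrt N\to\infty$ and $c_1\le n_t/n\le c_2$ for constants $c_1,c_2>0$.

(N6) $\Sigma_t=E(x_{ti}x_{ti}^T)$ is positive definite, and $z_{ti}=\Sigma_t^{-1/2}x_{ti}$ has $E\|z_{ti}\|^4\le K$ for a constant $K$.

(N7) There is a constant $L$ such that $P(\,\big||\epsilon_{ti}|-k\big|\le s)\le Ls$ for all $s\ge0$.
\smallskip

Condition (N5) is unchanged. Condition (N6) is our precise form of the requirement that $X_t^TX_t/n_t$ approach $\Sigma_t$ at the rate $n_t^{-1/2}$ uniformly in $t$, which \citet{TW} state in their (N6) and the paragraph after it. Indeed, for an i.i.d.\ batch,
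\[
E\Big\|\frac1{n_t}\sum_i z_{ti}z_{ti}^T-I_p\Big\|^2=\frac{E\|z_{t1}\|^4-p}{n_t}.
\]
For i.i.d.\ data the rate in probability is also equivalent to a finite fourth moment, by the converse of the central limit theorem \citep[Section 10.1]{LT}. Condition (N7) is the missing condition. It holds if $f$ is bounded near $\pm k$, and so for all five error laws in their simulations, including the Cauchy law.

\begin{theorem}\label{main}
Under (N1), (N2) and (N5)--(N7),
\begin{equation}\label{clt}
[\Phi(f)]^{-1/2}\sqrt N\,(\uhr-\theta_0)\xrightarrow{d}\mathcal N(0,I_p),\qquad
\Phi(f)=\frac{\sigma^2}{a^2}\Big(\sum_{t=1}^b\frac{n_t}{N}\Sigma_t\Big)^{-1}.
\end{equation}
If every $\Sigma_t$ equals a fixed matrix $\Sigma$, then also $\sqrt N(\uhr-\widehat\theta_N)\xrightarrow{p}0$. Both conclusions hold with (N5) weakened to $\eta:=\sum_t1/n_t\to0$.
\end{theorem}

Note that (N5) gives $\eta\le N/(c_1n^2)\to0$. We first expand one local estimator and then add the expansions.

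\subsection{Expansion of the Local Estimator}

For batch $t$, define the standardized error, the score and the remainder by
\[
\delta_t=\Sigma_t^{1/2}(\widehat\theta_t-\theta_0),\qquad
S_t=\sum_i z_{ti}\psi(\epsilon_{ti}),\qquad
R_t=a\sum_i z_{ti}z_{ti}^T\delta_t-S_t .
\]
The letter $C$ denotes constants that depend only on $p,k,a,K,L$.

\begin{lemma}\label{local}
Under (N1), (N2), (N6) and (N7), there are events $A_t$ with
\[
P(A_t^c)\le C/n_t,\qquad E\{\|R_t\|I(A_t)\}\le C .
\]
\end{lemma}

\begin{proof}
Drop the index $t$ and write $m=n_t$. The estimating equation $\sum_i z_i\psi(\epsilon_i-z_i^T\delta)=0$ says that
\begin{equation}\label{secant}
S=\sum_i w_iz_iz_i^T\delta,\qquad w_i=\int_0^1\psi'(\epsilon_i-sz_i^T\delta)\,ds\in[0,1].
\end{equation}
Let $d_i=\big||\epsilon_i|-k\big|$ be the distance from $\epsilon_i$ to the nearer corner of $\psi$. Both steps below rest on the observation that
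\begin{equation}\label{corner}
\psi'(\epsilon_i-sz_i^T\delta)=\psi'(\epsilon_i)\quad\text{whenever } s\|z_i\|\|\delta\|<d_i .
\end{equation}
Put $c=a/2$, $r=a/(4LK^{3/4})$ and
\[
H=\sum_i\psi'(\epsilon_i)I(d_i>r\|z_i\|)\,z_iz_i^T,\qquad
M=\sum_i\{a-\psi'(\epsilon_i)\}z_iz_i^T .
\]
Each of $S$, $M$ and $H-EH$ is a sum of independent centered terms, so
\begin{equation}\label{var}
E\|S\|^2\le k^2pm,\qquad E\|M\|^2\le Km,\qquad E\|H-EH\|^2\le Km .
\end{equation}

\emph{Step 1: the length of $\delta$.}
Let $A=\{\|H-EH\|\le am/4,\ \|S\|<cmr\}$. Chebyshev's inequality and \eqref{var} give $P(A^c)\le C/m$. By (N7),
\begin{equation}\label{EH}
\|EH-amI_p\|\le\sum_iE\{\|z_i\|^2I(d_i\le r\|z_i\|)\}\le Lr\sum_iE\|z_i\|^3\le am/4 .
\end{equation}
Hence all eigenvalues of $H$ are at least $cm$ on $A$. If $\delta\neq0$, restrict the integral in \eqref{secant} to $s\le r/\|\delta\|$ and use \eqref{corner}. On $A$ this gives
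\[
\|S\|\|\delta\|\ge\delta^TS\ge\min(1,r/\|\delta\|)\,\delta^TH\delta\ge cm\|\delta\|\min(\|\delta\|,r).
\]
Since $\|S\|<cmr$, it follows that
\begin{equation}\label{length}
\|\delta\|\le\|S\|/(cm)<r\qquad\text{on }A .
\end{equation}

\emph{Step 2: the remainder.}
Let $S_{-i}=S-z_i\psi(\epsilon_i)$ and
\[
\tau_i=\min\Big\{r,\ \frac{\|S_{-i}\|+k\|z_i\|}{cm}\Big\}.
\]
Then $\tau_i$ does not involve $\epsilon_i$, and $\|\delta\|\le\tau_i$ on $A$ by \eqref{length}. By \eqref{secant} we have $R=M\delta+\sum_i\{\psi'(\epsilon_i)-w_i\}z_iz_i^T\delta$, and by \eqref{corner} the $i$-th summand vanishes unless $d_i\le\|z_i\|\|\delta\|$. Therefore
\begin{equation}\label{rem}
\|R\|I(A)\le\frac{\|M\|\|S\|}{cm}+\sum_i\|z_i\|^2\tau_i\,I(d_i\le\|z_i\|\tau_i).
\end{equation}
The first term has expectation at most $C$, by the Cauchy--Schwarz inequality and \eqref{var}. In the $i$-th term of the sum, integrate over $\epsilon_i$ first. By (N7), its expectation is at most
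\begin{equation}\label{loo}
L\,E(\|z_i\|^3\tau_i^2)\le
2L\Big\{\frac{E\|z_i\|^3\,E\|S_{-i}\|^2}{(cm)^2}+\frac{rk\,E\|z_i\|^4}{cm}\Big\}\le\frac Cm .
\end{equation}
Here we used $\min(r,\alpha+\beta)^2\le2\alpha^2+2r\beta$ for $\alpha,\beta\ge0$, the independence of $z_i$ and $S_{-i}$, and $E\|S_{-i}\|^2\le k^2pm$. Summing over $i$ completes the proof.
\end{proof}

\subsection{Aggregation of the Batches}

\begin{proof}[Proof of Theorem \ref{main}]
Put $V=\sum_tn_t\Sigma_t$, $B_t=V^{-1/2}\Sigma_t^{1/2}$, $u_{ti}=B_tz_{ti}$ and $W=\sum_{t,i}u_{ti}u_{ti}^T$. When $W$ is invertible, \eqref{uhr} is equivalent to
\begin{equation}\label{sum}
aWV^{1/2}(\uhr-\theta_0)=\sum_{t,i}u_{ti}\psi(\epsilon_{ti})+\sum_tB_tR_t .
\end{equation}
Since $EW=\sum_tn_tB_tB_t^T=I_p$, we have $\sum_tn_t\|B_t\|^2=p$. Consequently
\[
\sum_{t,i}E\|u_{ti}\|^4\le K\sum_tn_t\|B_t\|^4\le Kp^2\eta,\qquad \sum_t\|B_t\|\le\sqrt{p\eta}.
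\]
The first bound gives $W\xrightarrow{p}I_p$ by Chebyshev's inequality. It is also Lyapunov's condition for the first sum in \eqref{sum}, which is centered with covariance $\sigma^2I_p$ and so converges to $\mathcal N(0,\sigma^2I_p)$. By Lemma \ref{local} and the second bound,
\[
P\Big(\bigcup_tA_t^c\Big)\le C\eta,\qquad E\sum_t\|B_tR_t\|I(A_t)\le C\sqrt\eta ,
\]
so the last sum in \eqref{sum} tends to $0$ in probability. As $[\Phi(f)]^{-1/2}\sqrt N=(a/\sigma)V^{1/2}$, Slutsky's lemma gives \eqref{clt}.

If all $\Sigma_t=\Sigma$, regard the whole sample as a single batch. Then \eqref{sum} holds for $\widehat\theta_N$ with the same $W$, the same $V=N\Sigma$ and the same first sum, and its remainder again tends to $0$ in probability. Subtracting the two identities gives $\sqrt N(\uhr-\widehat\theta_N)\xrightarrow{p}0$.
\end{proof}

\section{Studies of the Conditions}

\subsection{Heteroscedastic Errors}

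If the errors depend on the covariates, $\Phi(f)$ is in general the wrong covariance even for $b=1$, but the same proof gives the right one. Suppose that the pairs $(x_{ti},\epsilon_{ti})$ are i.i.d., that (N1), (N5) and (N6) hold, that (N7) holds conditionally on $x_{ti}$, and that $J=E\{\psi'(\epsilon)zz^T\}$ is positive definite. In Lemma \ref{local}, let $a$ be the least eigenvalue of $J$, take
\[
R=J\sum_iz_iz_i^T\delta-S,\qquad M=\sum_i\{J-\psi'(\epsilon_i)I_p\}z_iz_i^T,
\]
and replace $amI_p$ by $mJ$ in \eqref{EH}. The matrix $M$ is still centered and the eigenvalues of $J$ lie in $(0,1]$, so every estimate is unchanged. Now $B_t=N^{-1/2}I_p$, so \eqref{sum} holds with $JW$ in place of $aW$. Hence UHR is again equivalent to the Oracle estimator, with limiting covariance $\Gamma^{-1}E\{\psi^2(\epsilon)xx^T\}\Gamma^{-1}$, where $\Gamma=E\{\psi'(\epsilon)xx^T\}$.

\subsection{Arbitrary Error Densities}

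Return to the model of Section 2, drop (N7), and put $L_m=1+\sup_{s\ge m^{-1/2}}P(d_i\le s)/s$. Then \eqref{clt} holds whenever $\sum_tL_{n_t}^2/n_t\to0$. Every density has $L_m=o(\sqrt m)$, so (N7) is unnecessary when $b$ is bounded.

To see this, note that (N7) was used twice. For \eqref{EH}, splitting at $\|z_i\|=r^{-1/2}$ gives
\[
E\{\|z_i\|^2I(d_i\le r\|z_i\|)\}\le pP(d_i\le\sqrt r)+Kr,
\]
which is at most $a/4$ for a small fixed $r$ depending on $f$. For \eqref{loo}, use $P(d_i\le s)\le L_m(s+m^{-1/2})$ and $\|z_i\|^2\tau_im^{-1/2}\le\|z_i\|^3\tau_i^2+\|z_i\|/m$. The lemma follows with $E\{\|R_t\|I(A_t)\}\le CL_{n_t}$, where $C$ now depends on $f$. Finally, $\sum_t\|B_t\|L_{n_t}\le(p\sum_tL_{n_t}^2/n_t)^{1/2}\to0$.

\subsection{Counterexamples}

In the full range of (N5), condition (N7) cannot be omitted, and (N6) cannot be read as convergence at an unspecified common rate. Take $p=k=1$, $\theta_0=0$, i.i.d.\ observations and batches of equal size $n$. With $U$ uniform on $(0,1)$, consider two cases.

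\smallskip
(1) $x=1$, and $\epsilon$ is a mixture of $-U/2$ and $1-U^2$ with weights $8/11$ and $3/11$.

(2) $P(x=T_j)$ is proportional to $T_j^{-3}$, where $T_j=2^{10^j}$ and $j\ge1$, and $\epsilon$ is a mixture of $-U/2$ and $U$ with weights $2/3$ and $1/3$.
\smallskip

\noindent
In both cases $\epsilon$ has mean zero and a density supported in $[-1/2,1]$. Case (1) satisfies (N1)--(N6). In case (2), $Ex^q<\infty$ for every $q<3$, conditions (N1)--(N5) and (N7) hold, and $X_t^TX_t/n\xrightarrow{p}Ex^2$ at a rate independent of $t$. Here (N5) refers to the sequences constructed next.

\begin{proposition}
In each case there is a sequence of pairs $(n,b)$ with $b/n\to0$ along which $\sqrt N\,\uhr\xrightarrow{p}-\infty$.
\end{proposition}

\begin{proof}
In case (1) let $T=1$ and $n\to\infty$. In case (2) let $T=T_j$, $n=T_{j+1}=T^{10}$ and $j\to\infty$. We shall have $b\le n$, and $P(x>T)=O(n^{-3})$, so all covariates are at most $T$ with probability tending to one. Condition on this event. The data remain i.i.d., with $1\le x\le T\le n^{1/10}$.

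For one batch put
\[
S=\sum_ix_i\epsilon_i,\qquad G=\sum_ix_i^2\ge n,\qquad
\Delta(\theta)=\sum_ix_i(\epsilon_i-x_i\theta-1)_+ .
\]
Let $Y=\Delta(-n^{-1/2})$ and $\mu=EY$. Direct integration gives $\mu=\frac2{11}n^{1/4}$ in case (1) and $\mu=\frac16E(x^3\mid x\le T)$ in case (2), so $\mu\to\infty$. The summands of $Y$ lie in $[0,n^{-3/10}]$, whence $\mu\le n^{7/10}$ and $\operatorname{Var}Y\le\mu$. Choose $b=\lfloor n/\mu\rfloor$. Then $b\to\infty$ and $b/n\to0$.

The score $\sum_ix_i\psi(\epsilon_i-x_i\theta)$ is nonincreasing in $\theta$. For $\theta\le1/(2T)$ no residual is below $-1$, so the score equals $S-G\theta-\Delta(\theta)$. If $S<n/(2T)$, it is negative at $1/(2T)$, and the local estimator satisfies
\begin{equation}\label{bias}
G\widehat\theta=S-\Delta(\widehat\theta)\le S .
\end{equation}
By Hoeffding's inequality, $P\{S\ge n/(2T)\}\le\exp\{-n/(8T^4)\}\le\exp(-n^{3/5}/8)$. Thus \eqref{bias} holds in all batches with probability tending to one.

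If $S\le-G/\sqrt n$ and $Y\ge\mu/2$, then \eqref{bias} gives $\widehat\theta\le-n^{-1/2}$, and hence $\Delta(\widehat\theta)\ge\mu/2$. The first of these two events has a positive limiting probability, by the central limit theorem and the law of large numbers. The second has probability tending to one, by Chebyshev's inequality. The batches are independent, so for some $\gamma>0$, with probability tending to one,
\[
\Big(\frac1N\sum_tG_t\Big)\sqrt N\,\uhr\le\frac1{\sqrt N}\sum_tS_t-\frac{\gamma b\mu}{\sqrt N}.
\]
The factor in parentheses converges in probability to $Ex^2$, the first term on the right is $O_p(1)$, and $b\mu/\sqrt N\sim\sqrt\mu\to\infty$.
\end{proof}

\section{Conclusions and Discussions}

The asymptotic normality of the UHR estimator and its equivalence to the Oracle estimator reduce to the pointwise inequality \eqref{rem}, whose expectation can be bounded term by term. Once (N7) is supplied, the result of \citet{TW} holds throughout their range $b=o(\sqrt N)$. The batch sizes need not be comparable, and the matrices $\Sigma_t$ need no common eigenvalue bounds.

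Two questions are not treated here. One is whether an equally short argument works with three covariate moments instead of four; case (2) rules out any smaller exponent. The other is the effect of estimating the error scale within each batch, as software usually does. Like the original theorem, ours keeps the threshold $k$ fixed.

\end{document}
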